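# A Sharp Depth Limit for Multi-Area Feedback-Based Optimization of Linearized Distribution Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-area controllers for distribution feeders pass power set-points down a tree of control areas and send no real-time data back up. We determine what this architecture costs in load rejection. The feeder is balanced, radial, and linearized without losses. Its loads, which may act at interface buses, have size $\Delta$ per layer in the lowest fraction $b$ of the sampled spectrum and total size $\eta$ in the rest. With $D$ layers, every causal control law, linear or not, has a worst-case tracking error at some interface of at least

$$E_D=\big(c_b\,\Delta^{Db}\eta^{1-b}\big)^{\frac{1}{1+(D-1)b}},\qquad c_b=\big(b^b(1-b)^{1-b}\big)^{-1/2},$$

even if downward communication is instantaneous and unlimited. Given sufficient reserves and one downward sweep per sample, a local controller attains this bound, including its constant, as $\eta/\Delta\to0$. For constant loads within the reserves, it solves the areas' unregularized dispatch problems in finite time at any depth. If some areas report their tracking error upward, $D$ becomes one plus the largest number of non-reporting areas on a path below the head area, and the exponent remains sharp. Under regularity assumptions, the lower bound extends to AC power flow up to a loss factor.

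**Index Terms**—Distributed energy resources, multi-area control, feedback-based optimization, decentralized control, performance limitations.

## I. Introduction

Distribution networks are increasingly asked to follow fast power requests from the transmission system operator (TSO). The distributed energy resources (DERs) that could serve these requests belong to many parties, who are reluctant to share models or measurements.

Farhat *et al.* [1] address this by arranging a feeder as a tree of control areas. Each area dispatches its children as virtual DERs (VDERs), and each child uses local feedback to hold its interface power at the requested value. On the basis of simulations with up to 13 layers, they argue that the loss of speed relative to centralized control is small and can be overcome. This raises three questions: (i) how much performance must be lost as layers are added, (ii) which controller loses the least, and (iii) what additional communication would remove the loss?

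*Literature Review:* The design in [1] extends the centralized method of [2]. Its stability condition can be met by regularization, which softens the constraints, but it does not quantify performance as a function of depth. A similar one-way cascade is studied in [3], [4], where simulations show that oscillations travel between layers and that the layers cannot be tuned independently. We know of no lower bound for these architectures that holds for all controllers.

For a single loop, attenuation in one frequency band forces amplification in another [5]. Entropy arguments extend this waterbed effect to nonlinear controllers [6], [7]. They rest on the fact that strictly causal feedback preserves volume in signal space, which we also use. Applied to the feeder as one system, however, they do not distinguish a hierarchy from a centralized controller.

Limits that grow with size are known for vehicle strings, under linear control [8], [9] or under identical nonlinear controllers with finite communication speed [10]. Those restrictions matter here. A child can signal to its parent through the power flow, and signaling can make nonlinear laws better than linear ones [11].

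*Statement of Contributions:* We answer the three questions for balanced, lossless, linearized radial feeders in which every area must track its set-point.

First, we prove the lower bound $E_D$ for all causal laws. The new ingredient is a conservation law: each interface without upward communication adds a further block of coordinates in which the closed loop cannot contract volume. As a result, the waterbed penalty is paid once per layer, and the band that can be rejected to a given accuracy shrinks at least as fast as $1/D$.

Second, assuming sufficient reserves and one downward sweep per sample, we give a controller that attains the bound asymptotically. It needs no regularization and no time-scale separation between layers.

Third, under the same assumptions, an upward report of two real numbers per sample removes an interface from the count $D$. No richer report across that interface improves the exponent further.

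*Paper Organization:* Section II defines the model and the performance measure. Section III presents the controller, and Section IV states the results. Section V evaluates the bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Overview of the Hierarchical Control Structure

### A. Feeder Architecture and Local Controllers

The areas $1,\dots,N$ form a tree rooted at area 1, the feeder head. Area $i$ has parent $\mathsf P(i)$, children $\mathsf C(i)$, and subtree $\mathsf S(i)$, which includes $i$. Areas at the same distance from the root form a *layer*, and there are $H$ layers. Each area has a local controller (LC).

Time is discrete. Powers are active–reactive pairs in $\mathbb R^2$, and all quantities are deviations from a nominal operating point. Area $i$ delivers power $y_i$ through its interface bus, receives a set-point $r_i$, and has tracking error

$$e_i=y_i-r_i .$$

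The TSO request $r_1(\cdot)$ is an arbitrary fixed signal.

### B. Model of a Single Control Area

Each connection point of area $i$ hosts a DER, the VDER of a child, or no controllable device. The set-points at these points form a vector $\mathbf x_i$ in a compact convex set $\mathcal X_i$. A child's set-point is one block of this vector, written $r_j=\mathbf V_j\mathbf x_{\mathsf P(j)}$.

Every point, including the bus where a child attaches, may also carry an uncontrolled injection, which we call a load. These loads form $\mathbf w_i$. The lossless linearization of the radial branch-flow equations [12] has the form

$$
\begin{aligned}
\mathbf u_i&=\mathbf x_i+\mathbf w_i+\sum\nolimits_{j\in\mathsf C(i)}\mathbf V_j^{\mathsf T}e_j,\\
y_i&=\mathbf M_i\mathbf u_i,\\
\mathbf z_i&=\mathbf A_i\mathbf u_i+\mathbf B_i\mathbf z_{\mathsf P(i)}.
\end{aligned}\tag{1}
$$

Here $\mathbf u_i$ holds the actual injections, and $\mathbf M_i=[I\ \cdots\ I]$ sums them. The vector $\mathbf z_i$ lists the area's voltages and line currents, with signs chosen so that their limits read $\mathbf z_i\le\overline{\mathbf z}_i$. The matrix $\mathbf B_i$ carries the effect of the interface voltage, and that term is absent for $i=1$. LC $i$ measures $(y_i,\mathbf z_i)$.

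### C. Admissible Control Laws

Each area other than the root is either *reporting* or *silent*. A control law is **admissible** if:

1. the set-points at time $t$ are Borel functions of the measurements before time $t$ and the TSO requests up to time $t$;
2. for each silent area $j$, the set-points $\mathbf x_i$ with $i\notin\mathsf S(j)$ do not use measurements taken in $\mathsf S(j)$.

The law may be nonlinear, discontinuous, time-varying, and different in every area. It may use the full feeder model and unlimited downward messages. A parent that separately meters its child's tie line counts as receiving a report.

The **silent depth** $D$ is one plus the largest number of silent areas on a path from the root. With fixed VDER costs and limits, the controller of [1] and its PID and filtered variants are admissible with all non-root areas silent. In that case $D=H$. A centralized controller has $D=1$.

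### D. Loads and Tracking Performance

Fix $b\in(0,1)$. For a square-summable signal $w$ on $t\ge0$ with Fourier transform $\hat w$, define

$$
\|w\|_{\rm slow}^2=\frac1{2\pi}\int_{-\pi b}^{\pi b}|\hat w(\theta)|^2d\theta,\qquad
\|w\|_{\rm fast}^2=\|w\|_2^2-\|w\|_{\rm slow}^2 .
$$

Given $\Delta,\eta>0$, a load profile is *allowed* if its slow norms sum to at most $\Delta$ over the points of each layer, and its fast norms sum to at most $\eta$ over the whole feeder. The performance of a law is

$$E=\sup_{\text{allowed loads}}\ \max_i\|e_i\|_2 .$$

The maximum over $i$ expresses the defining obligation of the architecture: every area is accountable for its own interface.

## III. Hierarchical Feedback-Based Optimization at Any Depth

### A. LC Optimization Problem

Each area holds back part of its capacity to correct imbalances.

**Assumption 1 (Reserves).** Each area has a nonempty compact convex set $\mathcal R_i\subset\mathbb R^2$ such that $r-s\in\mathbf M_i\mathcal X_i$ for every $s\in\mathcal R_i$ and every set-point $r$ that the area can receive.

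Let $f_i$ be a continuous, strictly convex cost. For $\xi\in\mathbf M_i\mathcal X_i$, define $\operatorname{OPT}_i(\xi,\mathbf c)$ in two stages. First find the points of $\{\mathbf x\in\mathcal X_i:\mathbf M_i\mathbf x=\xi\}$ that minimize the violation

$$\big|(\mathbf A_i\mathbf x+\mathbf c-\overline{\mathbf z}_i)_+\big|.$$

Then minimize $f_i$ over those points. The first stage yields a nonempty compact convex set, so the result is unique. It is a Borel function of $(\xi,\mathbf c)$ by the measurable maximum theorem. When the limits can be met, it is the least-cost dispatch that meets them.

### B. LC Control Algorithm

The LC predicts the power imbalance of its area and cancels it, as in internal model control [13] and the area-wise estimators of [14]. All signals are zero before $t=0$. At each sample, the LCs run in order from the root to the leaves.

> **Algorithm 1: LC of area $i$ at time $t$**
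>
> **[Step 1]** From the measurements and reports of time $t-1$, form
> $$s_i=y_i-\mathbf M_i\mathbf x_i-\sum_{j\in\mathsf C(i)\text{ reporting}}e_j,\qquad \mathbf c_i=\mathbf z_i-\mathbf A_i\mathbf x_i .$$
> **[Step 2]** Predict the imbalance and project it onto the reserve:
> $$\hat s_i(t)=\mathcal P_{\mathcal R_i}\Big(\sum\nolimits_{k=1}^{\ell}\alpha_{ik}\,s_i(t-k)\Big).$$
> **[Step 3]** Receive $r_i(t)$ and set
> $$\mathbf x_i(t)=\operatorname{OPT}_i\big(r_i(t)-\hat s_i(t),\ \mathbf c_i(t-1)\big).$$
> **[Step 4]** Send $r_j(t)$ to each child. If area $i$ is reporting, send $e_i(t)$ to its parent once it has been measured.

The gains define the *filter* $F_i(\zeta)=1-\sum_k\alpha_{ik}\zeta^k$, where $\zeta$ is the unit delay. Since $\mathbf M_i\mathbf x_i=r_i-\hat s_i$, model (1) gives

$$
s_i=\mathbf M_i\mathbf w_i+\sum_{j\in\mathsf C(i)\text{ silent}}e_j,\qquad
e_i=s_i-\hat s_i+\sum_{j\in\mathsf C(i)\text{ reporting}}e_j. \tag{2}
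$$

The tracking errors therefore do not depend on the costs, the voltage limits, or the TSO request.

## IV. Performance Limits, Stability Analysis and Tuning

### A. The Cost of Depth

Recall that $E_D$ is defined by

$$E_D^{\,1+(D-1)b}=c_b\,\Delta^{Db}\eta^{1-b},\qquad c_b=\big(b^b(1-b)^{1-b}\big)^{-1/2}\in(1,\sqrt2\,].\tag{3}$$

**Theorem IV.1 (Fundamental Limit).** *For the feeder (1) with silent depth $D$, every admissible control law has $E\ge E_D$.*

**Theorem IV.2 (Attainability).** *Consider the feeder (1). Let Assumption 1 hold, with each $\mathcal R_i$ containing the disc of radius $3(H+1)\Delta$ about the origin, and suppose $a:=E_D/\Delta<1$. For every $\varepsilon>0$ there are polynomial filters with $F_i(0)=1$ and $F_i(1)=0$ for which Algorithm 1 achieves $E\le(1+\varepsilon)KE_D$, where*

1. *$K=H+1$ for an arbitrary set of reporting areas;*
2. *$K=\big((1-a)^{-2}+a^{2b/(1-b)}\big)^{1/2}$ if no area reports.*

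In case 2, $K\le\sqrt5$ whenever $a\le1/2$, whatever the tree. Moreover, $K\to1$ as $\eta/\Delta\to0$ with $D$ and $b$ fixed. Thus $E_D$ is the asymptotically exact minimax error of the top-down architecture, and nonlinear signaling cannot improve even its constant. In both cases the optimal error scales as

$$\Delta\,(\eta/\Delta)^{\frac{1-b}{1+(D-1)b}}.$$

The exponent is $1-b$ for centralized control and tends to zero as $D$ grows.

The reason is that a parent cannot distinguish a load at an interface bus from the tracking error of the silent child attached there. If that error is small, the parent's measurements nearly determine the load. Repeating this along a path shows that the feeder-head error must encode the loads of all $D$ layers. The fast load acts as noise on that one signal, so the signal must be large enough to carry them.

The same mechanism limits step responses.

**Corollary IV.3 (Settling Time).** *Consider (1) with an admissible law, and a path from the root with $D-1\ge1$ silent areas. At $t=0$, apply constant loads of magnitude at most $\Delta$ where these areas attach to their parents. Also apply a load with $|w(t)|\le\eta$ at one point of the last silent area. Suppose that, for all such loads, $|e_1(t)|\le\bar E$ for $t<T$ and $\max_i|e_i(T-1)|\le\epsilon$. Then*

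$$T\log(\bar E/\eta)\ \ge\ (D-1)\log(\Delta/\epsilon).$$

The lower bound also holds without linearization.

**Proposition IV.4 (AC Feeders).** *Replace (1) by the AC branch-flow equations of a balanced radial feeder with power injections and fixed substation voltage. Suppose that, for all set-points within their limits and all loads of magnitude below $2(\Delta+\eta)$:*

1. *the operating solution exists and is $C^1$ in the injections;*
2. *the state of the part fed by any line is determined by that line's sending-end voltage magnitude and the injections in that part;*
3. *$|\det(\partial y_1/\partial w)|\ge\kappa^2$ for each single load $w$, where $0<\kappa\le1$.*

*Then every admissible law has $E\ge\kappa E_D$.*

Here $\kappa$ is a marginal loss factor, equal to one on a lossless feeder.

### B. Closed-Loop Stability Analysis

For constant loads and a constant request $r_1^\star$, define from the root downward

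$$
\begin{aligned}
\mathbf x_i^\star&=\operatorname{OPT}_i\big(r_i^\star-\mathbf M_i\mathbf w_i,\ \mathbf A_i\mathbf w_i+\mathbf B_i\mathbf z^\star_{\mathsf P(i)}\big),\\
\mathbf z_i^\star&=\mathbf A_i(\mathbf x_i^\star+\mathbf w_i)+\mathbf B_i\mathbf z^\star_{\mathsf P(i)},\qquad
r_j^\star=\mathbf V_j\mathbf x_i^\star\quad(j\in\mathsf C(i)).
\end{aligned}
$$

This is the dispatch prescribed by the local problems with exact tracking and no regularization. It need not be the centralized economic optimum.

**Theorem IV.5 (Finite-Time Convergence).** *Consider (1) under Assumption 1 and Algorithm 1, with any filters of degree at most $\ell$ that satisfy $F_i(1)=0$. Suppose that the request and loads are constant from time $t_0$, with $\mathbf M_i\mathbf w_i\in\mathcal R_i$. Whatever the earlier history,*

$$e_i(t)=0,\quad \mathbf x_i(t)=\mathbf x_i^\star,\quad \mathbf z_i(t)=\mathbf z_i^\star\qquad\text{for all } t\ge t_0+H(\ell+1).$$

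*In particular, each area whose local problem is feasible meets its limits at least cost.*

The filters of Theorem IV.2 satisfy these conditions, so one tuning provides both guarantees.

### C. Practical Tuning Guidelines

*1) Bandwidth:* Theorem IV.1 implies

$$D\,b\log(\Delta/E)\ \le\ (1-b)\log(E/\eta).$$

For $D=1$ this is the usual waterbed balance between attenuation and amplification. For a given target $E<\Delta$, the resulting ceiling on $b/(1-b)$ is inversely proportional to $D$.

*2) Filters:* In the design of Theorem IV.2, all non-root areas use the same filter, which attenuates the slow band by about $a$. Its specification depends only on $D$, $b$, and $\eta/\Delta$. Upper layers need not be slower than lower ones.

*3) Communication:* Theorem IV.1 allows a reporting area to send anything, while Algorithm 1 sends only $e_i\in\mathbb R^2$. Disclosing internal measurements, costs, or models therefore cannot improve the exponent.

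## V. Case Studies

The three feeders in [1] have 2, 3, and 13 layers and a sampling period of 100 ms. We evaluate our formulas for model (1) at those depths; these are not simulations of those feeders. For illustration, take a slow band of 0–0.5 Hz, so that $b=0.1$, and let $\eta/\Delta=10^{-3}$.

When all areas report, a common filter acts once on the total load of each subtree. Its error is at most $\big((a'H\Delta)^2+a'^{-2b/(1-b)}\eta^2\big)^{1/2}$, up to the factor $1+\varepsilon$, where $a'$ is its slow-band gain. Minimizing over $a'$ gives $c_b(H\Delta)^b\eta^{1-b}$.

**Table I.** Worst-case error as a percentage of $\Delta$, with sufficient reserves.

| Layers | No reports: lower bound for every law | No reports: Algorithm 1, at most | All areas report: Algorithm 1, at most |
|---|---|---|---|
| 2 | 0.40 | 0.47 | 0.26 |
| 3 | 0.64 | 0.75 | 0.27 |
| 13 | 6.3 | 8.3 | 0.31 |

The cost of silence is modest with two or three layers, but exceeds a factor of twenty with thirteen. This does not conflict with the 13-layer experiment of [1], which tests set-point tracking. By (2), set-point changes need not cause any error, and the limit appears only under load variation.

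## VI. Conclusions

On a balanced, lossless, linearized feeder, top-down control pays the waterbed penalty once per layer, and no causal law avoids it. With sufficient reserves, a local controller is asymptotically optimal and converges in finite time at any depth. Reporting the interface error removes the penalty from the exponent.

The attainability and convergence results assume the exact linear model, ideal DER response, and a full downward sweep within each sample. Their robustness to mismatch and losses remains open. Unbalanced feeders also need separate study, because a child that tracks only total power could signal to its parent through phase imbalance.

## Appendix

Put $n=D-1$. Let $j_1,\dots,j_n$ be the silent areas, in order, on a path from the root that attains $D$. Fix a window $t=0,\dots,T-1$, and identify signals on it with vectors in $\mathbb R^{2T}$.

A *test load* $(d_1,\dots,d_n,w)$ places $d_k$ at the point of area $\mathsf P(j_k)$ where $j_k$ attaches. It places $w$ at a fixed point of area $j_n$, or of area 1 if $n=0$. All other loads are zero, as are all loads after the window. These $D$ loads lie in distinct layers. Fix an admissible law.

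**Lemma 1 (Decoding).** *On the window, the signal $d_k+e_{j_k}$ is determined by $e_1$ and $d_1,\dots,d_{k-1}$.*

*Proof:* Write $j=j_k$, and let $O$ be the set of areas outside $\mathsf S(j)$. By (1),

$$e_i=\mathbf M_i\mathbf x_i-r_i+\mathbf M_i\mathbf w_i+\sum\nolimits_{c\in\mathsf C(i)}e_c .$$

Summing over $O$ gives

$$e_1=\sum_{i\in O}(\mathbf M_i\mathbf x_i-r_i)+d_1+\dots+d_{k-1}+(d_k+e_j).\tag{4}$$

Take two test loads with the same $e_1,d_1,\dots,d_{k-1}$. Suppose that the measurements in $O$ agree before time $t$, which is vacuous for $t=0$. Since $j$ is silent, $\mathbf x_i(t)$ and $r_i(t)$ agree for all $i\in O$. By (4), $d_k(t)+e_j(t)$ agrees too.

In the equations (1) for $i\in O$, the load $d_k$ and the subtree $\mathsf S(j)$ enter only through this sum. Solving upward for $(\mathbf u_i,y_i)$ and then downward for $\mathbf z_i$ shows that the measurements in $O$ agree at time $t$. Induction on $t$ completes the proof. $\square$

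**Lemma 2 (Conservation of Volume).** *Let $L\subseteq\mathbb R^{2T}$ be a subspace and $\Pi$ a linear projection onto it. The closed-loop map*

$$\Psi:(d_1,\dots,d_n,w)\mapsto(\Pi e_{j_1},\dots,\Pi e_{j_n},e_1)$$

*is a Borel bijection of $L^n\times\mathbb R^{2T}$ that preserves Lebesgue measure.*

*Proof:* Call a map a *shear* if it replaces one block $v$ of coordinates by $\pm v$ plus a Borel function of the other coordinates. A shear has a Borel inverse and preserves measure by Fubini's theorem. We write $\Psi$ as a composition of shears.

By (1) and causality, $e_1(t)$ equals $w(t)$ plus a Borel function of $d_1,\dots,d_n$ and $w(0),\dots,w(t-1)$. Replacing $w(t)$ by $e_1(t)$ for $t=T-1,\dots,0$ is therefore a sequence of shears. It leads to the coordinates $(d_1,\dots,d_n,e_1)$.

By Lemma 1, $d_k+e_{j_k}=\sigma_k(d_1,\dots,d_{k-1},e_1)$ for some function $\sigma_k$. This function is Borel, since it can be evaluated by setting $d_k=\dots=d_n=0$, inverting the preceding shears, and running the closed loop. As $d_k\in L$,

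$$\Pi e_{j_k}=-d_k+\Pi\sigma_k(d_1,\dots,d_{k-1},e_1).$$

Replacing $d_k$ by $\Pi e_{j_k}$ for $k=n,\dots,1$ is thus a second sequence of shears. $\square$

*Proof of Theorem IV.1:* We may assume $E<\infty$.

*Step 1: Slow and fast subspaces.* We recall the dimension count for discrete prolate sequences [15]. Let $Q$ be the $T\times T$ matrix with entries $Q_{st}=\beta_{s-t}$, where

$$\beta_k=\frac1{2\pi}\int_{-\pi b}^{\pi b}e^{\mathrm ik\theta}d\theta .$$

A scalar signal $v$ supported on the window has $\|v\|_{\rm slow}^2=v^{\mathsf T}Qv$, so the eigenvalues $\lambda$ of $Q$ lie in $[0,1]$. We have $\operatorname{tr}Q=bT$ and, by Parseval's identity,

$$\frac1T\operatorname{tr}Q^2=\sum_{|k|<T}\Big(1-\frac{|k|}T\Big)\beta_k^2\to b .$$

Hence $\sum\min(\lambda,1-\lambda)\le2\sum\lambda(1-\lambda)=o(T)$.

Fix $\delta\in(0,1/2)$. Let $p$ count the eigenvalues that are at least $1-\delta^2$, let $q$ count those that are at most $\delta^2$, and let $m=T-p-q$. The estimates above give

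$$p/T\to b,\qquad q/T\to1-b,\qquad m/T\to0 .$$

Use the corresponding eigenvectors in both power components. This gives orthogonal subspaces $L_+,L_-,L_0$ of $\mathbb R^{2T}$, of dimensions $2p,2q,2m$. On $L_+$ we have $\|v\|_{\rm fast}\le\delta\|v\|_2$, and on $L_-$ we have $\|v\|_{\rm slow}\le\delta\|v\|_2$.

*Step 2: Allowed test loads.* Fix $\rho\in(0,1)$, and choose $\delta$ so small that

$$\rho\Delta+2\delta\eta\le\Delta,\qquad D\delta\Delta+(\rho+\delta)\eta\le\eta .$$

Let $\mathcal V$ consist of the test loads with $d_k\in L_+$, $\|d_k\|_2\le\rho\Delta$, and $w=w_++w_-+w_0$. Here $w_+,w_-,w_0$ lie in $L_+,L_-,L_0$ and have norms at most $\rho\Delta$, $\rho\eta$, and $\delta\eta$, respectively. The first inequality bounds the slow load in each layer, and the second bounds the total fast load. Every member of $\mathcal V$ is therefore allowed.

*Step 3: Comparing volumes.* Apply Lemma 2 with the orthogonal projection onto $L_+$. The set $\Psi(\mathcal V)$ lies in a product of balls of radius $E$, of which $n$ have dimension $2p$ and one has dimension $2T$. The unit ball of $\mathbb R^{2k}$ has volume $\pi^k/k!$, so

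$$\frac{T!}{p!\,q!\,m!}\,(\rho\Delta)^{2pD}(\rho\eta)^{2q}(\delta\eta)^{2m}\ \le\ E^{\,2p(D-1)+2T}.$$

Take $2T$-th roots and let $T\to\infty$. By Stirling's formula, the root of the first factor tends to $c_b$. Thus

$$c_b(\rho\Delta)^{Db}(\rho\eta)^{1-b}\le E^{1+(D-1)b}.$$

Letting $\rho\to1$ proves the theorem. $\square$

*Proof of Theorem IV.2:* We may assume $\varepsilon\le1/2$.

*Step 1: Filters.* For $a'\in(0,1)$, let $\mu_{a'}(\theta)$ equal $a'$ on $|\theta|\le\pi b$ and $a'^{-b/(1-b)}$ elsewhere on $[-\pi,\pi]$. Then $\log\mu_{a'}$ has mean zero.

Given $\gamma>0$, choose a continuous even function below $\log\mu_{a'}$ with mean at least $-\gamma/3$. Approximate it uniformly within $\gamma/3$ by a cosine polynomial, and subtract that polynomial's mean. The result is a finite sum

$$\varphi(\theta)=\sum\nolimits_{k\ge1}\varphi_k\cos k\theta\le\log\mu_{a'}(\theta)+\gamma .$$

The entire function $G(\zeta)=\exp\sum_k\varphi_k\zeta^k$ has $G(0)=1$ and modulus $e^{\varphi}$ on the unit circle. For $0<\tau<1$, we also have $|(1-\zeta)/(1-\tau\zeta)|\le2/(1+\tau)$ there.

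Choose $\tau$ near one, and let $F$ be $(1-\zeta)$ times a sufficiently long Taylor polynomial of $G(\zeta)/(1-\tau\zeta)$. This real polynomial satisfies

$$F(0)=1,\qquad F(1)=0,\qquad |F(e^{\mathrm i\theta})|\le e^{2\gamma}\mu_{a'}(\theta).$$

Take $e^{2\gamma D}\le1+\varepsilon$. Each estimate below involves products of at most $D$ filters, so we suppress a common factor $1+\varepsilon$.

*Step 2: Errors without the projection.* Omit the projection in Step 2 of the algorithm for now, so that $s_i-\hat s_i=F_is_i$. Put $g=a^{-b/(1-b)}>1$. Rearranging (3) gives

$$g^D\eta=\sqrt{1-b}\;b^{\frac{b}{2(1-b)}}E_D\le E_D.\tag{5}$$

By (2), a load in $\mathsf S(i)$ reaches $e_i$ through the filter of its own area and one further filter for each silent interface between that area and $i$. It therefore passes through between 1 and $D$ filters.

For case 1, use $a'=a$ everywhere. Then $\|e_i\|_{\rm slow}\le aH\Delta=HE_D$ and $\|e_i\|_{\rm fast}\le g^D\eta\le E_D$, which gives $K=H+1$.

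For case 2, use $a'=a\sqrt b$ at the root and $a'=a$ elsewhere. A load $k$ layers below area $i$ now passes through exactly $k+1$ filters. For $i\ne1$,

$$\|e_i\|_{\rm slow}\le\Delta\sum_{k\ge1}a^k=\frac{E_D}{1-a},\qquad
\|e_i\|_{\rm fast}\le g^{D-1}\eta\le\frac{E_D}{g}.$$

At the root, (5) gives

$$\|e_1\|_{\rm slow}\le\frac{\sqrt b\,E_D}{1-a},\qquad
\|e_1\|_{\rm fast}\le b^{-\frac{b}{2(1-b)}}g^D\eta=\sqrt{1-b}\,E_D .$$

Adding the squares of the slow and fast norms gives the stated $K$.

*Step 3: The projection is inactive.* In both cases, the same counting bounds the slow norms of $s_i$ and $F_is_i$ by $H\Delta$, and their fast norms by $E_D<\Delta$. Restoring the suppressed factor,

$$\sup_t|\hat s_i(t)|\le\|s_i\|_2+\|F_is_i\|_2\le2(1+\varepsilon)(H+1)\Delta\le3(H+1)\Delta .$$

By induction on $t$, Algorithm 1 follows the trajectory analyzed in Step 2. $\square$

*Proof of Corollary IV.3:* Apply Lemma 2 with $L$ the space of constant signals, identified with $\mathbb R^2$. Let $\Pi e$ be the constant signal with value $e(T-1)$. Comparing volumes gives $\Delta^{2n}\eta^{2T}\le\epsilon^{2n}\bar E^{2T}$, and taking logarithms gives the claim. $\square$

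*Proof of Proposition IV.4:* We first recover Lemma 1. Suppose that at time $t$ two test loads have the same $y_1$, the same $d_1,\dots,d_{k-1}$, and the same set-points outside $\mathsf S(j_k)$. Follow the buses from the substation to the attachment bus of $j_k$.

At the substation, the voltage magnitude and incoming power agree. If they agree at an intermediate bus, its side branches agree by condition 2, and power balance determines the power entering the next line. The branch-flow equations then give the voltage magnitude and power at the far end of that line explicitly, so these agree too.

At the attachment bus, the other branches agree by condition 2. Power balance then shows that $d_k+y_{j_k}$ agrees, and hence so does $d_k+e_{j_k}$. All measurements outside $\mathsf S(j_k)$ agree, so the induction in Lemma 1 goes through. The same walk, continued to the bus of $w$, shows that $w(t)\mapsto e_1(t)$ is injective when the other injections are fixed.

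Now perform the coordinate replacements of Lemma 2 on $\mathcal V$, whose loads have magnitude at most $\Delta+\eta$. An injective Borel map between Borel subsets of Euclidean spaces has a Borel image and a Borel inverse [16, §15.A], so Fubini's theorem applies at every step. Each of the first $T$ replacements multiplies volume by at least $\kappa^2$, by condition 3 and change of variables. The remaining replacements act on each fiber by a reflection and a translation, so they preserve volume.

Hence $\operatorname{vol}\Psi(\mathcal V)\ge\kappa^{2T}\operatorname{vol}\mathcal V$. Step 3 of the proof of Theorem IV.1 now gives $E\ge\kappa^{1/(1+(D-1)b)}E_D\ge\kappa E_D$. $\square$

*Proof of Theorem IV.5:* Suppose that the errors of all children of $i$ vanish from some time $t'\ge t_0$. By (2), $s_i=\mathbf M_i\mathbf w_i\in\mathcal R_i$ from then on. Since $\sum_k\alpha_{ik}=1$, we have $\hat s_i=s_i$ and $e_i=0$ from time $t'+\ell$. By induction from the leaves, $e_i=0$ and $\hat s_i=\mathbf M_i\mathbf w_i$ for every area from time $t_1=t_0+H\ell$.

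For $t\ge t_1$, model (1) gives $\mathbf c_i(t)=\mathbf A_i\mathbf w_i+\mathbf B_i\mathbf z_{\mathsf P(i)}(t)$. Thus $(\mathbf x_1,\mathbf z_1)=(\mathbf x_1^\star,\mathbf z_1^\star)$ from time $t_1+1$. Once a parent has reached its final values, Step 3 of the algorithm brings each child to its own final values one sample later. All $H$ layers have done so by time $t_1+H$. $\square$

## References

[1] I. Farhat, E. Ekomwenrenren, J. W. Simpson-Porco, E. Farantatos, M. Patel, and A. Haddadi, "A multi-area architecture for real-time feedback-based optimization of distribution grids," arXiv:2401.09694, 2024.

[2] A. Bernstein and E. Dall'Anese, "Real-time feedback-based optimization of distribution grids: A unified approach," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

[3] F. Klein-Helmkamp *et al.*, "Hierarchical provision of distribution grid flexibility with online feedback optimization," arXiv:2403.10315, 2024.

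[4] I. Zettl, F. Klein-Helmkamp, F. Schmidtke, L. Ortmann, and A. Ulbig, "Influence of controller tuning on cascaded flexibility provision with feedback optimization," arXiv:2607.29159, 2026.

[5] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[6] G. Zang and P. A. Iglesias, "Nonlinear extension of Bode's integral based on an information-theoretic interpretation," *Syst. Control Lett.*, vol. 50, no. 1, 2003.

[7] N. C. Martins, M. A. Dahleh, and J. C. Doyle, "Fundamental limitations of disturbance attenuation in the presence of side information," *IEEE Trans. Autom. Control*, vol. 52, no. 1, 2007.

[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[9] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

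[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[11] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[12] M. E. Baran and F. F. Wu, "Network reconfiguration in distribution systems for loss reduction and load balancing," *IEEE Trans. Power Del.*, vol. 4, no. 2, 1989.

[13] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.*, vol. 21, no. 2, 1982.

[14] E. Ekomwenrenren, Z. Tang, J. W. Simpson-Porco, E. Farantatos, M. Patel, and H. Hooshyar, "Hierarchical coordinated fast frequency control using inverter-based resources," *IEEE Trans. Power Syst.*, vol. 36, no. 6, 2021.

[15] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty—V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, no. 5, 1978.

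[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
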